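# Constructive Disintegration of Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Da Costa, Pförtner and Cockayne showed that the conditional distribution given an exact observation $h(x)=y$ is the restriction of the prior to the fiber, divided by the Jacobian of $h$. Their theorem requires a finite-dimensional manifold, a prior with a density, and a map that is almost everywhere a $C^1$ submersion. We prove a formula of this type for every Borel prior, in finite or infinite dimension. The map may be locally Lipschitz with an almost everywhere surjective derivative, or $C^1$ of locally constant lower rank. The restriction exists on almost every fiber, and the correction factor is homogeneous in $Dh$ of degree $s$, the lower local dimension of the predictive distribution. For scalar observations it equals $\|Dh\|^s$. We also prove a rigidity theorem: in Hilbert spaces, if conditioning on thin tubes around the fiber converges at all, then the correction is a Jacobian along a linear subspace.

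## 1 Introduction

There are two natural ways to condition a prior $\mu$ on an exact observation $h(x)=y\in\mathbb R^n$. The *disintegration* $\mu^y$ is determined by the law of total probability. The *restriction* of $\mu$ to the fiber $F_y=h^{-1}(\{y\})$ is determined by the geometry of that one fiber. The main theorem of Da Costa, Pförtner and Cockayne [8, Theorem 2.14] relates the two. If $\mu$ has a density $\rho$ on a finite-dimensional Riemannian manifold and $h$ is a $C^1$ submersion near almost every point, then

$$
\mu^y\ \propto\ \det(Dh\,Dh^*)^{-1/2}\,\rho\,\omega_{F_y}, \tag{1.1}
$$

where $\omega_{F_y}$ is the volume measure of the fiber. Several common models lie outside these hypotheses:

- **Function-space priors**, for which neither $\rho$ nor $\omega_{F_y}$ exists. An infinite-dimensional notion of restriction is suggested in [8, Section 4].
- **Singular priors**, such as sparse priors, generative models, and invariant measures on fractal attractors.
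- **Redundant observations**, for which $Dh$ is nowhere surjective.

We define restrictions without densities. We weight $\mu$ by approximate powers of the distance to $F_y$ and let the weights concentrate on $F_y$ (Definition 2.6). The result agrees with the *tube limit*, the renormalised limit of $\mu$ on $\{\operatorname{dist}(\cdot,F_y)<r\}$ as $r\downarrow0$, whenever that limit exists. In the setting of (1.1) it is $\rho\,\omega_{F_y}$.

Write $\nu=h_\star\mu$ for the predictive distribution, and

$$
s(y)=\liminf_{r\downarrow0}\frac{\log\nu(B_r(y))}{\log r}
$$

for its lower local dimension. In a Hilbert space, our main result (Theorem 2.10) reads as follows.

**Theorem 1.1.** *Let $\mu$ be any Borel probability measure on a separable Hilbert space. Let $h$ be a locally Lipschitz map to $\mathbb R^n$ with a surjective Fréchet derivative at $\mu$-almost every point, and put $G=Dh\,Dh^*$. For $\nu$-almost every $y$, the prior has a restriction to $F_y$, and every restriction $\sigma$ satisfies*

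$$
\frac{d\mu^y}{d\sigma}(x)\ \propto\ \left(\int_{S^{n-1}}\langle\theta,G(x)^{-1}\theta\rangle^{-s(y)/2}\,\eta(d\theta)\right)^{-1}
$$

*for a probability measure $\eta$ obtained from $\nu$, $y$ and the weights alone. In the following two cases $\sigma$ is unique up to a constant.*

1. *If $n=1$, then $d\mu^y/d\sigma\propto\|\nabla h\|^{-s(y)}$.*
2. *If $\nu$ has a Lebesgue density, then $\sigma$ is the tube limit and $d\mu^y/d\sigma\propto(\det G)^{-1/2}$.*

Suppose $n=1$ and $\|\nabla h\|$ is not $\mu^y$-almost surely constant. Then the correction in (1.1) is right exactly when $s(y)=1$, and restriction equals disintegration exactly when $s(y)=0$.

The next result, a special case of Theorem 2.12, shows why tubes alone cannot treat all priors.

**Theorem 1.2.** *In the setting of Theorem 1.1, for $\nu$-almost every $y$ at which a tube limit $\sigma$ exists, there is a linear subspace $V\subset\mathbb R^n$ with*

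$$
\frac{d\mu^y}{d\sigma}(x)\ \propto\ \det\big(G(x)^{-1}|_V\big)^{1/2}.
$$

*Here $G(x)^{-1}|_V$ is the quadratic form $G(x)^{-1}$ restricted to $V$.*

### 1.1 Related Work

**Disintegrations.** In Euclidean space, (1.1) follows from Federer's coarea formula [13], as observed in [11]. That route also covers Lipschitz maps and rectifiable priors [24]. See [12] for coarea formulas with Euclidean domain and metric target. In infinite dimensions, surface measures and their relation to conditional measures are known for Gaussian measures [1, 14] and for differentiable measures [5, 9]. Those constructions use Gaussian structure or integration by parts, neither of which is assumed here. Pfanzagl [20] obtains $\mu^y$ for general priors by conditioning on $h^{-1}(B_r(y))$, and slices under linear projections are built in the same way in [17, Chapter 10]. Lemma 2.8 is a weighted form of this differentiation argument.

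**Restrictions.** Conditioning on metric tubes was proposed by Mosegaard and Tarantola [18]. Bungert and Wacker [6] compare restriction and conditioning for densities on $\mathbb R^d$. Trésor and Lukashchuk [23] use Gaussian weights of the distance in a metric space and give a sufficient condition for convergence. For scalar maps, Ambrosio, Di Marino and Gigli [2] identify the lower Minkowski content of almost every superlevel set with its perimeter, under a regularity assumption on the metric measure space. Our use of nearly critical powers is borrowed from Patterson's construction of conformal measures [19]. Averaging over scales where a density fails to exist goes back to Bedford and Fisher [4].

**Tangent measures.** Theorem 1.2 is in the spirit of Marstrand's theorem that densities exist only in integer dimensions [16]. Its proof uses Preiss's tangent measures [22] and the idea of Kirchheim and Preiss [15] of placing a support inside the zero set of a Gaussian convolution.

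### 1.2 Contributions

- We extend [8, Theorem 2.14] to arbitrary priors, to infinite dimension, and to non-smooth or rank-deficient maps. To our knowledge, the formula for singular predictive distributions is new even on $\mathbb R^2$.
- We determine the form of tube limits in Hilbert spaces and on Riemannian manifolds. When $G$ varies enough along the fiber, we give a necessary and sufficient condition for their existence.
- We derive the corresponding formula for modes, and show by examples that the remaining hypotheses on the rank and on the observation space cannot be dropped.

### 1.3 Structure of the Paper

Section 2 defines restrictions. The main lemmas are in Section 2.1, the main theorem in Section 2.2, and the rigidity theorem in Section 2.3. Section 3 treats modes and counterexamples, and Section 4 concludes. The appendices contain the facts on regular points and tangent measures that we use.

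## 2 Constructive Disintegration

Let $(\mathbb X,d)$ be a metric space with Polish topology, $\mu$ a Borel probability measure on it, and $h\colon\mathbb X\to\mathbb R^n$ continuous. Put $d_y(x)=\operatorname{dist}(x,F_y)$. In $\mathbb R^n$, $|\cdot|$ is the Euclidean norm and $B_r(y)$ is the closed ball.

A *disintegration* is a Markov kernel $y\mapsto\mu^y$ with $\mu=\int\mu^y\,\nu(dy)$ and $\mu^y(F_y)=1$ for $\nu$-almost every $y$. It exists and is almost everywhere unique [7]. We fix one.

**Definition 2.1 (Regular Point).** A point $x$ is *regular* for a norm $N_x$ on $\mathbb R^n$ if it has a neighbourhood $U$ such that

$$
d_u(x)=(1+o(1))\,N_x(u-h(x))\qquad\text{as }u\to h(x),\ u\in h(U).
$$

We give the set of norms the topology of uniform convergence on $S^{n-1}$. The following assumption holds throughout Section 2.

**Assumption 2.2.** The map $h$ is locally Lipschitz, and there is a Borel field of norms $x\mapsto N_x$ for which $\mu$-almost every point is regular.

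If $h$ is locally Lipschitz only on an open set of full measure, we take that set as $\mathbb X$. The next proposition, proved in Appendix A, supplies our examples.

**Proposition 2.3.** *Let $\mathbb X$ be an open subset of a separable Banach space, or of a separable Riemannian manifold modelled on a Hilbert space of any dimension. Let $h$ be locally Lipschitz. Suppose that at $\mu$-almost every $x$, either $h$ has a surjective Fréchet derivative, or $h$ is $C^1$ of constant rank near $x$. Then Assumption 2.2 holds, with*

$$
N_x(w)=\inf\{\|v\|:Dh(x)v=w\}\qquad\text{for }w\in\operatorname{ran}Dh(x). \tag{2.1}
$$

*In the Hilbert and Riemannian cases $N_x^2$ is a quadratic form. It equals $G(x)^{-1}$ where $Dh(x)$ is surjective.*

Restrictions can have infinite mass, even in (1.1). We therefore use a local notion of convergence, which is vague convergence when $\mathbb X$ is locally compact.

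**Definition 2.4 (Local Convergence).** The *test functions* of an open cover of $\mathbb X$ are the bounded continuous $f\ge0$ that vanish outside some member of the cover. Measures $\sigma_j$ converge *locally* to $\sigma$ if, for some open cover, $\sigma_j(f)\to\sigma(f)<\infty$ for all test functions $f$.

The test functions determine $\sigma$. Two convergences can be tested together by passing to a common refinement of their covers.

**Definition 2.5 (Profiles).** A *profile sequence* consists of non-increasing, right-continuous functions $\phi_j\colon[0,\infty)\to[0,\infty]$, finite on $(0,\infty)$, with $\phi_j(r)\to0$ for every $r>0$. It has *degree* $t\ge0$ if $\phi_j>0$ and there are $\delta_j\to0$ with

$$
\left|\log\frac{\phi_j(ar)}{\phi_j(r)}+t\log a\right|\le\delta_j|\log a|\qquad\text{for all }a,r>0. \tag{2.2}
$$

**Definition 2.6 (Restriction and Tube Limit).** Let $F\subset\mathbb X$ be closed, and put $F^r=\{\operatorname{dist}(\cdot,F)<r\}$.

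1. A *restriction* of $\mu$ to $F$ is a nonzero local limit of $\phi_j(\operatorname{dist}(\cdot,F))\,\mu$, for a profile sequence of some degree.
2. A *tube limit* is a nonzero local limit of $c_r\,\mu|_{F^r}$ as $r\downarrow0$, for some constants $c_r>0$.

Both notions involve only $\mu$, $d$ and the set $F$. The degree is not prescribed in advance.

### 2.1 Disintegration Building Blocks

We need three lemmas. The first compares restrictions with tube limits. The second says that the position along a fiber is asymptotically independent of the residual $h(x)-y$. The third reduces limits on $\mathbb X$ to integrals against $\nu$.

**Lemma 2.7 (Restrictions Extend Tube Limits).** *If $\mu$ has a tube limit $\sigma_0$ on $F$, then every restriction $\sigma$ to $F$ is a multiple of $\sigma_0$.*

*Proof.* Write $\phi_j(r)=m_j((r,\infty])$ for a measure $m_j$ on $(0,\infty]$, and put $M_f(r)=\int_{F^r}f\,d\mu$. By Fubini's theorem, $\int M_f\,dm_j\to\sigma(f)$ for test functions $f$.

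Fix a test function $g$ with $\sigma_0(g)>0$. Then $M_f(r)/M_g(r)\to\sigma_0(f)/\sigma_0(g)$ as $r\downarrow0$. Since $M_f,M_g$ are bounded and $m_j((r,\infty])\to0$ for each $r>0$, we get $\sigma(f)=\sigma(g)\,\sigma_0(f)/\sigma_0(g)$. ∎

Fix a countable base of $\mathbb X$ and a countable dense set of norms. For rational $\delta>0$, a norm $N$ from this set, a basic open set $U$ and $m\in\mathbb N$, let $A(\delta,N,U,m)$ be the set of $x\in U$ such that $e^{-\delta}N\le N_x\le e^\delta N$ and

$$
e^{-\delta}N(u-h(x))\le d_u(x)\le e^{\delta}N(u-h(x))\quad\text{for all }u\in h(U)\text{ with }|u-h(x)|<\tfrac1m. \tag{2.3}
$$

For each fixed $u$, the points $x$ violating (2.3) form an open set. Hence $A(\delta,N,U,m)$ is Borel. For each $\delta$, every regular point lies in such sets with $U$ arbitrarily small. Let $\mathcal A$ be the countable algebra that these sets generate.

Call $y\in\operatorname{supp}\nu$ *good* if $\mu^y$ is carried by the regular points of $F_y$ and

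$$
\int_{B_r(y)}|\mu^u(A)-\mu^y(A)|\,\nu(du)=o\big(\nu(B_r(y))\big)\quad\text{as }r\downarrow0,\text{ for all }A\in\mathcal A. \tag{2.4}
$$

By the Lebesgue–Besicovitch differentiation theorem [17, Chapter 2], $\nu$-almost every $y$ is good.

For a good $y$, a profile sequence and a norm $N$, set

$$
\Phi_j(N)=\int\phi_j(N(u-y))\,\nu(du).
$$

Let $\underline\Phi$ and $\overline\Phi$ be the lower and upper limits in $j$, and define the monotone limits

$$
\Phi^-(N)=\lim_{\delta\downarrow0}\underline\Phi(e^\delta N),\qquad \Phi^+(N)=\lim_{\delta\downarrow0}\overline\Phi(e^{-\delta}N).
$$

The sequence is *bounded at $y$* if $\overline\Phi(N)<\infty$ for every norm $N$.

**Lemma 2.8 (Asymptotic Independence).** *Let $y$ be good and $(\phi_j)$ bounded at $y$. For every $A\in\mathcal A$ and every norm $N$,*

$$
\int_A\phi_j(N(h(x)-y))\,\mu(dx)-\mu^y(A)\,\Phi_j(N)\longrightarrow0.
$$

*Proof.* Choose $a>0$ with $N\ge a|\cdot|$, and put $g(u)=|\mu^u(A)-\mu^y(A)|$. The difference is at most $\int\phi_j(a|u-y|)\,g(u)\,\nu(du)$ in absolute value.

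Given $\varepsilon>0$, (2.4) provides $r_0$ such that $\int_Bg\,d\nu\le\varepsilon\nu(B)$ for every ball $B$ about $y$ of radius at most $r_0$. The superlevel sets of $\phi_j(a|\cdot-y|)$ are balls about $y$. By the layer-cake formula, the integral is therefore at most $\varepsilon\,\Phi_j(a|\cdot|)+\phi_j(ar_0)$. Let $j\to\infty$ and then $\varepsilon\downarrow0$. ∎

**Lemma 2.9 (Transfer).** *Let $y$ be good. There is an open cover of $\mathbb X$ such that, for its test functions $f$ and every profile sequence bounded at $y$,*

$$
\int f\,\Phi^-(N_x)\,d\mu^y\le\liminf_j\int f\,\phi_j(d_y)\,d\mu\le\limsup_j\int f\,\phi_j(d_y)\,d\mu\le\int f\,\Phi^+(N_x)\,d\mu^y,
$$

*and the upper limit is finite. In particular, if $\Phi^-(N_x)=\Phi^+(N_x)$ for $\mu^y$-almost every $x$, then $\phi_j(d_y)\,\mu\to\Phi^+(N_x)\,\mu^y$ locally.*

*Proof.* Cover $\mathbb X\setminus F_y$ by the sets $\{d_y>r\}$, $r>0$. For their test functions all four terms vanish.

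For each $x_0\in F_y$, choose $r$ and $L$ such that $h$ is $L$-Lipschitz on the open ball of radius $2r$ about $x_0$. Add the open ball $O$ of radius $r$ about $x_0$ to the cover. For $x\in O$, the distance $d_y(x)<r$ is an infimum over points of the larger ball. Hence

$$
d_y(x)\ge|h(x)-y|/L\qquad(x\in O). \tag{2.5}
$$

Let $f$ be a test function vanishing outside $O$, and put $C=\overline\Phi(|\cdot|/L)<\infty$. By (2.5) and Lemma 2.8,

$$
\limsup_j\int_Af\,\phi_j(d_y)\,d\mu\le C\,\mu^y(A)\sup_Af\qquad(A\in\mathcal A). \tag{2.6}
$$

Taking $A=\mathbb X$ proves finiteness.

Fix $\delta=2^{-l}$. The sets $A(\delta,N,U,m)$ for which $f$ oscillates by at most $\delta$ on $U$ cover the regular points. So there is a finite partition $A_0,\dots,A_p\in\mathcal A$ of $\mathbb X$ with $\mu^y(A_0)<\delta$ and

$$
A_i\subset A(\delta,N_i,U_i,m_i),\qquad\mu^y(A_i)>0\qquad(1\le i\le p).
$$

Since $\mu^y(A_i)>0$, we have $y\in h(U_i)$. Thus (2.3) applies with $u=y$ and gives

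$$
\phi_j\big(e^\delta N_i(h(x)-y)\big)\le\phi_j(d_y(x))\le\phi_j\big(e^{-\delta}N_i(h(x)-y)\big)
$$

for $x\in A_i$ with $|h(x)-y|<1/m_i$. At the other points of $A_i\cap O$, all three terms tend to zero uniformly, the middle one by (2.5).

Now apply Lemma 2.8 on each $A_i$, and use (2.6) together with $e^{-\delta}N_i\le N_x\le e^\delta N_i$ on $A_i$. Summing over $i$ gives

$$
\limsup_j\int f\,\phi_j(d_y)\,d\mu\le\int(f+\delta)\min\big\{C,\overline\Phi(e^{-2\delta}N_x)\big\}\,d\mu^y+C\delta\sup f,
$$

$$
\liminf_j\int f\,\phi_j(d_y)\,d\mu\ge\int_{\mathbb X\setminus A_0}(f-\delta)_+\,\underline\Phi(e^{2\delta}N_x)\,d\mu^y.
$$

Let $l\to\infty$. Dominated convergence gives the upper bound. By the Borel–Cantelli lemma, $\mu^y$-almost every $x$ lies in $A_0$ for only finitely many $l$. Fatou's lemma then gives the lower bound. ∎

*Remark 2.1.* If $h$ is globally Lipschitz, (2.5) holds everywhere. The cover can then be $\{\mathbb X\}$, so the convergence is weak convergence of finite measures.

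### 2.2 Construction of Disintegrations on Metric Spaces

For $t\ge0$ and a probability measure $\eta$ on $S^{n-1}$, define

$$
J_{t,\eta}(x)=\int_{S^{n-1}}N_x(\theta)^{-t}\,\eta(d\theta)\in(0,\infty).
$$

For a subspace $V\subset\mathbb R^n$, let $\lambda_V$ be Lebesgue measure on $V$, normalised so that $\lambda_V(B_1(0))=1$. For $V=\{0\}$ this is $\delta_0$. Put

$$
J_V(x)=\lambda_V(N_x<1).
$$

If $V\ne\{0\}$, polar coordinates give $J_V=J_{\dim V,\eta}$ with $\eta$ uniform on the unit sphere of $V$. If $N_x^2$ is a quadratic form, then $J_V(x)=\det(N_x^2|_V)^{-1/2}$.

We call $\nu$ *flat at $y$ with tangent $V$* if the rescaled measures $\nu_{y,r}=\nu(y+r\,\cdot)/\nu(B_r(y))$ converge vaguely to $\lambda_V$ as $r\downarrow0$. By Lemma B.3, this holds almost everywhere if $\nu$ has a Lebesgue density. It also holds almost everywhere if $\nu$ is a countable sum of densities on $C^1$ submanifolds of any dimensions.

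**Theorem 2.10.** *Under Assumption 2.2, the following hold for $\nu$-almost every $y$, with $s=s(y)\in[0,n]$.*

1. *The prior has a restriction to $F_y$.*
2. *Every restriction $\sigma$ to $F_y$ has degree $s$ and satisfies*
$$
\mu^y(dx)\ \propto\ J_{s,\eta}(x)^{-1}\,\sigma(dx).
$$
*Here $\eta$ is a subsequential limit of the laws of $(u-y)/|u-y|$ under the normalised measures $\phi_j(|u-y|)\,\nu(du)$, where $(\phi_j)$ is the profile sequence defining $\sigma$. The point $u=y$ is assigned an arbitrary direction.*
3. *If $\nu$ is flat at $y$ with tangent $V$, then $s=\dim V$ and*
$$
\frac{\mu|_{F_y^r}}{\nu(B_r(y))}\longrightarrow J_V\,\mu^y\qquad\text{locally as }r\downarrow0.
$$
*Every restriction is a multiple of this tube limit.*

*Proof.* Let $y$ be good, with $\liminf_{r\downarrow0}r^{-n}\nu(B_r(y))>0$. The latter condition holds $\nu$-almost everywhere, by differentiating Lebesgue measure with respect to $\nu$, and it gives $s\le n$. The definition of $s$ and the layer-cake formula give

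$$
\int|u-y|^{-\beta}\,\nu(du)\ \begin{cases}<\infty&\text{if }0<\beta<s,\\=\infty&\text{if }\beta>s.\end{cases} \tag{2.7}
$$

For a profile sequence, write $Z_j=\Phi_j(|\cdot|)$.

*Step 1: profiles of bounded mass.* Suppose $(\phi_j)$ has degree $t$ and $Z_j\to c\in[0,\infty)$. For large $j$ we have $0<Z_j<\infty$, so the laws $\eta_j$ of the direction in part 2 are defined. Pass to a subsequence along which $\eta_j\to\eta$ weakly. By (2.2), for each norm $N$,

$$
\phi_j(N(v))=(1+o(1))\,N(v/|v|)^{-t}\,\phi_j(|v|)\qquad\text{uniformly in }v\ne0.
$$

If $\nu(\{y\})>0$, then $\phi_j(0)<\infty$ for large $j$. This forces $t=0$, and the formula then holds at $v=0$ too. In either case $\Phi_j(N)\to c\int N^{-t}\,d\eta$. This limit is continuous in $N$, so Lemma 2.9 gives

$$
\phi_j(d_y)\,\mu\longrightarrow c\,J_{t,\eta}\,\mu^y \tag{2.8}
$$

locally along the subsequence.

*Step 2: existence.* Put

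$$
\psi_j(r)=\min\big\{r^{-s-1/j},\ T_j\,r^{-(s-1/j)_+}\big\},\qquad\psi_j(0)=\psi_j(0+).
$$

By (2.7), the integral $I_j=\int\psi_j(|u-y|)\,\nu(du)$ is finite for every finite $T_j>0$, and it tends to infinity as $T_j\to\infty$. Choose $T_j$ so that $I_j\ge j$. Then $\phi_j=\psi_j/I_j$ is a profile sequence of degree $s$ with $Z_j=1$. Step 1 proves part 1.

*Step 3: arbitrary restrictions.* Let $\sigma$ be a restriction defined by profiles $\phi_j$ of degree $t$. We first show that $\limsup Z_j<\infty$.

Otherwise, along a subsequence, there are finite $T_j$ such that the truncations $\tilde\phi_j=\min\{\phi_j,T_j\}$ have finite masses $\tilde Z_j\to\infty$. For $0<a\le1$,

$$
\tilde\phi_j(r)\le\tilde\phi_j(ar)\le a^{-t-\delta_j}\,\tilde\phi_j(r).
$$

So the profile sequence $\tilde\phi_j/\tilde Z_j$ is bounded at $y$, and its function $\Phi^-$ is strictly positive. Take a test function $f$ with $\mu^y(f)>0$. The lower bound in Lemma 2.9 gives

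$$
\int f\,\phi_j(d_y)\,d\mu\ \ge\ \tilde Z_j\int f\,\frac{\tilde\phi_j(d_y)}{\tilde Z_j}\,d\mu\longrightarrow\infty,
$$

which contradicts $\sigma(f)<\infty$.

Thus $Z_j\to c<\infty$ along a subsequence. By (2.8), $\sigma=cJ_{t,\eta}\,\mu^y$, and $c>0$ because $\sigma\ne0$. It remains to identify $t$. For $r\le1$, (2.2) gives

$$
\phi_j(1)\,r^{-t+\delta_j}\le\phi_j(r)\le\phi_j(1)\,r^{-t-\delta_j}.
$$

If $t>s$, then $Z_j=\infty$ for large $j$, by (2.7). If $t<s$, then $Z_j=O(\phi_j(1))\to0$. Both are excluded, so $t=s$.

*Step 4: flat points.* For any $r_j\to0$, take $\phi_j=\mathbb 1_{[0,r_j)}/\nu(B_{r_j}(y))$. Since $\lambda_V(N=1)=0$,

$$
\Phi_j(N)=\nu_{y,r_j}(N<1)\longrightarrow\lambda_V(N<1).
$$

Lemma 2.9 gives the tube limit, and Lemma 2.7 gives uniqueness. Finally, $\nu(B_{2r}(y))/\nu(B_r(y))\to2^{\dim V}$ implies $s=\dim V$. ∎

If $n=1$ and $Dh(x)\ne0$, then $N_x(\pm1)=\|Dh(x)\|^{-1}$. So $J_{s,\eta}=\|Dh\|^s$ whatever $\eta$ is, also in Banach spaces. Together with Proposition 2.3 and Lemma B.3, this proves Theorem 1.1.

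*Remark 2.2 (Recovering (1.1)).* In the setting of (1.1), take for $\mathbb X$ the open set on which $h$ is a $C^1$ submersion. Fubini's theorem in submersion charts shows that priors with densities have predictive distributions with densities.

If $\rho$ is positive and continuous, the tube limit is $\rho\,\omega_{F_y}$, because the Minkowski content of a $C^1$ submanifold is locally its volume. Part 3 with $V=\mathbb R^n$ is then (1.1). Reweighting a prior reweights its conditionals [8, Lemma 2.9], so (1.1) follows for every $\rho$. A second application of part 3 shows that our restriction is $\rho\,\omega_{F_y}$, up to a constant, for almost every $y$.

For the usual function-space priors, flatness is automatic, even when the rank varies.

**Corollary 2.11.** *Let $\mathbb X$ be a separable Banach space, and let $h$ be as in Proposition 2.3. Suppose $\mu$ is absolutely continuous with respect to the law of an almost surely convergent series $\sum_i\xi_ie_i$, where the $e_i$ have dense span and the $\xi_i$ are independent with Lebesgue densities.*

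*Then, for $\nu$-almost every $y$, the tube limit $\sigma$ exists, $\operatorname{ran}Dh(x)$ is the same subspace $V$ for $\mu^y$-almost every $x$, and $\mu^y\propto J_V^{-1}\sigma$. In a Hilbert space, $J_V(x)$ is the product of the nonzero singular values of $Dh(x)$.*

*Proof.* By Appendix A, almost all of $\mathbb X$ is covered by countably many Borel sets $E$ of the following kind. There is an orthogonal projection $P$ of $\mathbb R^n$ and a $C^1$ graph $S$ over an open subset of $\operatorname{ran}P$, such that $h(E)\subset S$ and $\operatorname{ran}Dh(x)=T_{h(x)}S$ on $E$. Where $Dh$ is surjective, we take $S=\mathbb R^n$.

At each point of $E$, the map $P\,Dh$ is already onto $\operatorname{ran}P$ when restricted to $\operatorname{span}(e_1,\dots,e_m)$, for some $m$. Condition on $(\xi_i)_{i>m}$, as in the stratification method [10]. By the coarea formula [13, 3.2.11], the points at which a locally Lipschitz map between Euclidean spaces has surjective derivative and takes values in a given null set form a null set. Hence $(Ph)_\star(\mu|_E)$ has a density on $\operatorname{ran}P$, and $h_\star(\mu|_E)$ has a density on $S$.

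By Lemma B.3, $\nu$ is flat with tangent $T_yS$ at $\nu$-almost every $y$ with $\mu^y(E)>0$. Apply Theorem 2.10(3). ∎

This covers Gaussian, Besov, Cauchy and uniform series priors with arbitrary integrable reweightings. On $\mathbb R^d$ it covers every prior with a density and every real-analytic $h$, since such a map has constant rank off a closed null set.

### 2.3 Rigidity of Tube Limits

Suppose now that $N_x^2$ is a quadratic form for almost every $x$. This holds in Hilbert spaces, on Riemannian manifolds, and whenever $n=1$. Let $\Gamma_y$ be the support of the law of $N_x$ under $\mu^y$. Call $y$ *rich* if either

- the set $\{N^2:N\in\Gamma_y\}$ has nonempty interior among quadratic forms, or
- $n=1$ and $\Gamma_y$ has at least two elements.

**Theorem 2.12.** *Under these assumptions, the following hold for $\nu$-almost every $y$.*

1. *If a tube limit $\sigma$ on $F_y$ exists, then $\mu^y\propto J_V^{-1}\sigma$ for some subspace $V\subset\mathbb R^n$.*
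2. *If $y$ is rich, then a tube limit on $F_y$ exists if and only if $\nu$ is flat at $y$.*

*Proof.* Let $y$ be good and satisfy the conclusions of Theorem 2.10, Theorem B.1 and Lemma B.2. Flatness implies existence by Theorem 2.10. So assume that a tube limit $\sigma$ exists. By Lemma 2.7 and Theorem 2.10,

$$
\sigma=W(N_x)\,\mu^y,\qquad W(N)=c\int N^{-s}\,d\eta,
$$

where $W$ is positive and continuous.

*Step 1: an identity for tangent measures.* Let $\tau=\lim_jb_j\,\nu(y+r_j\,\cdot)$ belong to $\operatorname{Tan}(\nu,y)$. For $t>0$, the profiles $b_j\mathbb 1_{[0,tr_j)}$ are bounded at $y$ and satisfy

$$
\tau(N<t)\le\Phi^-(N)\le\Phi^+(N)\le\tau(N\le t).
$$

By Fubini's theorem, for Lebesgue-almost every $t$ we have $\tau(N_x=t)=0$ for $\mu^y$-almost every $x$. For such $t$, Lemma 2.9 gives $b_j\,\mu|_{F_y^{tr_j}}\to\tau(N_x<t)\,\mu^y$. This limit must be a multiple of $\sigma$. Hence $\tau(N_x<t)/W(N_x)$ is $\mu^y$-almost surely constant.

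Take $N,N'\in\Gamma_y$ and $t_1<t_2$. Choose such a $t$ in $(t_1,t_2)$, and approximate $N$ and $N'$ by norms $N_x$ at which the constant value is taken. This gives

$$
\frac{\tau(N<t_1)}{W(N)}\le\frac{\tau(N'<t_2)}{W(N')}.
$$

Let $t_1\uparrow t_2$, and then exchange $N$ and $N'$, to obtain equality. By Theorem B.1, the same argument applies to $\tau(z+\cdot)$ for $z\in\operatorname{supp}\tau$. Thus

$$
\frac{\tau\big(N(\cdot-z)<t\big)}{W(N)}\quad\text{does not depend on }N\in\Gamma_y, \tag{2.9}
$$

for all $\tau\in\operatorname{Tan}(\nu,y)$, $z\in\{0\}\cup\operatorname{supp}\tau$ and $t>0$.

*Step 2: the subspace.* Let $V$ be a subspace of least dimension that carries some member of $\operatorname{Tan}(\nu,y)$, and put $k=\dim V$. Apply Lemma B.2 to that member, and then Theorem B.1. This yields $\tau\in\operatorname{Tan}(\nu,y)$ that is carried by $V$ and has polynomial growth.

Fix $N,N'\in\Gamma_y$, and define on $V$

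$$
\kappa=\frac{e^{-N^2}}{W(N)}-\frac{e^{-N'^2}}{W(N')},\qquad g=\kappa*\tau.
$$

Since $N^2$ and $N'^2$ are quadratic forms, $g$ is real-analytic. Integrating (2.9) against $2te^{-t^2}dt$ shows that $g=0$ on $\operatorname{supp}\tau$.

We claim that $g=0$ on all of $V$. If not, analyticity shows that some partial derivative of $g$ does not vanish identically on $\operatorname{supp}\tau$. Take one of least order, and write it as $\partial_ig_1$. Then $g_1=0$ on $\operatorname{supp}\tau$, while $\nabla g_1\ne0$ on a set of positive $\tau$-measure.

By Lemma B.2, $\tau$ has a tangent measure at some point $z$ of that set. This tangent measure is carried by the hyperplane $\nabla g_1(z)^\perp$ of $V$, and it belongs to $\operatorname{Tan}(\nu,y)$ by Theorem B.1. That contradicts the minimality of $k$.

*Step 3: the Jacobian.* We show that $\int\kappa\,d\lambda_V=0$. For $k=0$, this follows from $g(0)=0$. For $k\ge1$, suppose that the Fourier transform $\hat\kappa$ on $V$ is nonzero at the origin.

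Choose a Schwartz function $\psi\ge0$ on $V$ with $\psi(0)>0$, such that $\hat\psi$ is supported in a closed ball on which $\hat\kappa\ne0$. Then $\psi=\chi*\kappa$ for a Schwartz function $\chi$, so $\psi*\tau=\chi*g=0$. But $\psi*\tau>0$ on $\operatorname{supp}\tau$, a contradiction.

The integral $\int e^{-N^2}d\lambda_V$ equals $\lambda_V(N<1)$ times a constant depending only on $k$. Therefore

$$
W(N)\propto\lambda_V(N<1)\qquad\text{on }\Gamma_y. \tag{2.10}
$$

This proves part 1.

*Step 4: rich values.* If $y$ is rich, then $\Gamma_y$ contains $N$ and $N/a$ for some norm $N$ and some $a>1$. Put $K=\{N<1\}$, and let $\tau$ now be any member of $\operatorname{Tan}(\nu,y)$. By (2.9) and (2.10),

$$
\tau(z+atK)=a^k\,\tau(z+tK)\qquad(z\in\{0\}\cup\operatorname{supp}\tau,\ t>0). \tag{2.11}
$$

If $k=0$, this shows that $\tau$ is a multiple of $\delta_0=\lambda_V$. Let $k\ge1$.

We check that $\tau$ is carried by $V$. This is clear if $n=1$. Otherwise, $\tau$ has polynomial growth by (2.11), and (2.9) and (2.10) give $\int e^{-Q}d\tau=C\int e^{-Q}d\lambda_V$ for an open set of quadratic forms $Q$. By uniqueness of Laplace transforms, $\tau$ and $C\lambda_V$ have the same image under $v\mapsto v\otimes v$. So $\tau$ is carried by $V$.

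For $z\in\operatorname{supp}\tau$, the function $t^{-k}\tau(z+tK)$ is bounded and periodic in $\log t$. Boundedness implies that $\tau=p\,\lambda_V$ for a density $p$ [17, Theorem 2.12]. At a Lebesgue point $z\in\operatorname{supp}\tau$ of $p$, the periodic function converges as $t\downarrow0$, so it is constant:

$$
\tau(z+tK)=p(z)\,\lambda_V(tK)\qquad\text{for all }t>0.
$$

Letting $t\to\infty$ shows that $p$ takes the same value $p_0$ at all such points. Off the support, $p=0$ almost everywhere. Hence $p\le p_0$ almost everywhere, and the last display forces $p=p_0$ almost everywhere on $V$.

Thus every tangent measure at $y$ is a multiple of $\lambda_V$. By Lemma B.2, $\nu$ is flat at $y$. ∎

*Remark 2.3.* Every $\nu$ occurs in a model whose values are all rich. Let $\mathcal Q$ be the cone of positive definite forms, and give $\mathbb R^n\times\mathcal Q$ the Riemannian metric $Q(dv)+|dQ|^2$. Take $h(v,Q)=v$, and let $\mu$ be the product of $\nu$ with a measure of full support. Then $N_{(v,Q)}^2=Q$. So almost everywhere flatness is exactly the condition on $\nu$ that guarantees tube limits in all models.

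## 3 Modes of Disintegrations

We use the terminology of [3, 8]. A function $I$ on a subset $E$ of the support of a measure $\sigma$ is an *Onsager–Machlup (OM) functional* if the ratio of the masses of the $r$-balls about $x_1,x_2\in E$ tends to $e^{I(x_2)-I(x_1)}$ as $r\downarrow0$. It is *exhaustive* if that ratio tends to zero whenever $x_1\notin E$ and $x_2\in E$. The minimisers of an exhaustive OM functional are the weak modes [3, Proposition 4.1].

Theorem 2.10 gives the following counterpart of [8, Theorem 3.5] for arbitrary priors.

**Corollary 3.1.** *Let $y$, $\sigma$, $s$ and $\eta$ be as in Theorem 2.10, and suppose that $x\mapsto N_x$ is continuous on $F_y$. If $I$ is an OM functional for $\sigma$, then $I+\log J_{s,\eta}$ is one for $\mu^y$. It is exhaustive if $I$ is. For a scalar $C^1$ submersion it equals $I+s\log\|Dh\|$.*

*Proof.* Both measures are carried by the closed set $F_y$, on which $J_{s,\eta}$ is positive and continuous. For $x\in\operatorname{supp}\sigma$, the ratio of the $\mu^y$-mass to the $\sigma$-mass of the $r$-ball about $x$ therefore tends to $c/J_{s,\eta}(x)$, with $c>0$ independent of $x$. About any other point, both masses vanish for small $r$. ∎

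### 3.1 The Classical Jacobian Can Give the Wrong Modes

We modify the ellipse example of [8]. Let $q(x)=x_1^2+4x_2^2$ on $\mathbb R^2$. Let $m_p^y$ be the probability measure on $\{q=y\}$ whose arclength density is proportional to $e^{-|x|^2/2}\|\nabla q\|^{-p}$. The conditionals of the standard Gaussian are the measures $m_1^y$.

Let $\nu$ be the middle-thirds Cantor measure on $[2,5/2]$. Take $h=q$ and $\mu=\int m_1^y\,\nu(dy)$. Then $s=\log2/\log3$ and $\mu^y=m_1^y$. By Theorem 2.10, the restriction is $\sigma\propto m_{1-s}^y$ for almost every $y$. Since $s$ is not an integer, Theorem 2.12 shows that the tube limit fails to exist for almost every $y$.

In terms of $w=4x_2^2/y\in[0,1]$, the log-density of $m_p^y$ is

$$
\text{const}+\tfrac38\,yw-\tfrac p2\log(1+3w).
$$

For $p>0$ this is strictly convex in $w$. The modes therefore lie on the minor axis if $y>\frac83p\log2$, and on the major axis if $y<\frac83p\log2$.

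For the true conditional, $p=1$, the threshold is about $1.85$. Dividing $\sigma$ by the classical factor $\|\nabla h\|$ gives $p=2-s$, with threshold about $2.53$. So for almost every observation the true modes lie on the minor axis, while the correction in (1.1) places them on the major axis.

### 3.2 Failure Modes

**Example 3.1 (Rank not locally constant).** Let $g$ be smooth and strictly increasing, with $g'=0$ exactly on a Cantor set $C\subset[1,2]$ of positive length. Take the standard Gaussian prior on $\mathbb R^2$ and $h=g\circ q$.

The fibers and conditionals are those of $q$, so the correction is the nonconstant function $\|\nabla q\|$. Yet for $y\in g(C)$, a set of positive $\nu$-measure, all derivatives of $h$ vanish along $F_y$. Without a hypothesis on the rank, the correction therefore need not be a function of the derivatives of $h$, even for smooth $h$.

**Example 3.2 (Infinite-dimensional observations).** Preiss [21] constructed a Gaussian measure $\gamma$ on a separable Hilbert space $H$ and a Borel set $M$ with $\gamma(M)<1$, such that $\gamma(M\cap B_r(y))/\gamma(B_r(y))\to1$ for $\gamma$-almost every $y$.

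Let $\mu$ be the law of $(Y,\mathbb 1_M(Y))$ on $H\times\mathbb R$, where $Y\sim\gamma$, and let $h$ be the projection onto $H$. For almost every $y\notin M$, the tube limit is $\delta_{(y,1)}$, while $\mu^y=\delta_{(y,0)}$. No correction factor relates the two.

**Example 3.3 (Non-uniqueness for $n=2$).** Let $\nu$ be the law of $\sum_{i\ge1}\epsilon_i2^{-i}e_{c(i)}$ in $\mathbb R^2$. Here the $\epsilon_i$ are independent fair bits, and $c(i)$ alternates between $1$ and $2$ on the blocks $a\le i<2a$, for $a=1,2,4,\dots$. The $m$-th partial sums are distinct points of $2^{-m}\mathbb Z^2$. Hence $\nu(B_r(y))\asymp r$ for $y\in\operatorname{supp}\nu$ and $r\le1$.

For a block, put $\varepsilon=2^{-3a/2}$ and $\delta=a^{-1/2}$, and consider the weight $r^{-1}\min\{r/\varepsilon,\varepsilon/r\}^\delta$ at $r=|u-y|$. Its $\nu$-integral is bounded below. The radii outside $[2^{-7a/4},2^{-5a/4}]$ contribute only $O(\sqrt a\,2^{-\sqrt a/4})$.

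The coordinate of $u-y$ not used in the block has modulus at most $2^{1-2a}$ or at least $2^{-a}$. At the remaining radii it is therefore $o(|u-y|)$. After normalisation, alternate blocks give profile sequences of degree one whose measures $\eta$ are carried by $\pm e_1$ and by $\pm e_2$, respectively.

Use the model of Remark 2.3, with $Q$ equal to $v_1^2+v_2^2$ or $v_1^2/4+v_2^2$ with equal probability. By (2.8), the two restrictions weight the two atoms of $\mu^y$ in the ratios $1:2$ and $1:1$. So the dependence of $\eta$ on the profiles in Theorem 2.10 cannot be removed.

## 4 Discussion

The relation between restriction and disintegration needs neither a prior density nor a finite-dimensional parameter space. Its form is determined by the local geometry of the predictive distribution. A predictive density gives the classical Jacobian, a flat predictive distribution gives the Jacobian along its tangent space, and a fractal one gives a fractional power.

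The results hold for almost every observation, as is unavoidable for a general prior. For $n\ge2$ and non-flat $\nu$, restrictions need not be unique, although each one yields the same disintegration after its own correction. Theorem 2.10 allows arbitrary norms $N_x$, whereas we have proved Theorem 2.12 only for quadratic ones, because its proof uses the analyticity of Gaussian convolutions.

## Appendix A. Regular Points

*Proof of Proposition 2.3.* Work on a Borel set of full measure where the hypotheses hold, and put $N_x=|\cdot|$ elsewhere. Let $P_x$ be the orthogonal projection onto $\operatorname{ran}Dh(x)$. Extend (2.1) to $\mathbb R^n$ by

$$
N_x(w)^2=N_x(P_xw)^2+|w-P_xw|^2.
$$

The dual norm of $N_x$ is $\xi\mapsto(\|Dh(x)^*\xi\|^2+|\xi-P_x\xi|^2)^{1/2}$. It is Borel in $x$, since it is computed from countably many directional derivatives. It is quadratic in the Hilbert and Riemannian cases.

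Fix $x$. Choose a chart $\varphi$ from a neighbourhood of $0$ in the tangent space, with $\varphi(0)=x$, $D\varphi(0)=\mathrm{id}$ and $d(x,\varphi(v))=(1+o(1))\|v\|$. Write

$$
h(\varphi(v))=h(x)+Dh(x)v+R(v),
$$

where $R$ is continuous and $R(v)=o(\|v\|)$.

*Surjective derivative.* Fix a linear right inverse $T$ of $Dh(x)$, and let $\varepsilon>0$. For $w=u-h(x)$, choose $v$ with $Dh(x)v=w$ and $\|v\|\le(1+\varepsilon)N_x(w)$. When $|w|$ is small, the map $b\mapsto-R(v+Tb)$ sends $B_{\varepsilon|w|}(0)\subset\mathbb R^n$ continuously into itself. By Brouwer's theorem it has a fixed point $b$, and then $h(\varphi(v+Tb))=u$. Since $\varepsilon$ is arbitrary,

$$
d_u(x)\le(1+o(1))\,N_x(w).
$$

In particular, nearly nearest points $\varphi(v)\in F_u$ have $v\to0$. They satisfy $N_x(w)\le\|v\|+o(\|v\|)$, which gives the reverse inequality.

*Constant rank.* Put $P=P_x$. Near $x$, the map $Ph$ is a submersion onto $\operatorname{ran}P$, and $\ker D(Ph)=\ker Dh$. On a product neighbourhood $U$ in submersion coordinates, we therefore have $h=g\circ Ph$. Here $g$ is $C^1$, $Pg=\mathrm{id}$, and $Dg(Ph(x))$ is the inclusion of $\operatorname{ran}P$. Thus $h(U)$ is a $C^1$ graph whose tangent spaces are the ranges of $Dh$.

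For $u\in h(U)$, the sets $F_u$ and $(Ph)^{-1}(\{Pu\})$ agree in $U$, and

$$
u-h(x)=P(u-h(x))+o(|u-h(x)|).
$$

The first case, applied to $Ph$, shows that $x$ is regular. ∎

## Appendix B. Tangent Measures

For a Radon measure $\nu$ on $\mathbb R^n$, the set $\operatorname{Tan}(\nu,y)$ consists of the nonzero Radon measures that are vague limits of $b_j\,\nu(y+r_j\,\cdot)$, with $b_j>0$ and $r_j\downarrow0$.

**Theorem B.1** (Preiss [22]; see [17, Theorem 14.16]). *For $\nu$-almost every $y$, every $\tau\in\operatorname{Tan}(\nu,y)$ and every $z\in\operatorname{supp}\tau$, we have $\tau(z+\cdot)\in\operatorname{Tan}(\nu,y)$ and $\operatorname{Tan}(\tau,z)\subset\operatorname{Tan}(\nu,y)$.*

The next two lemmas are variants of standard facts from [22, Section 2]. We include proofs.

**Lemma B.2.** *For $\nu$-almost every $y$, the set $\operatorname{Tan}(\nu,y)$ contains a measure of polynomial growth. At such a point, if all tangent measures are multiples of one $\lambda_V$, then $\nu$ is flat at $y$.*

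*Proof.* We may assume that $\nu$ is finite. For almost every $y$ we have $\liminf_{r\downarrow0}r^{-n}\nu(B_r(y))>0$, and we prove both claims at these points. The function $g(r)=r^{-n-1}\nu(B_r(y))$ tends to infinity as $r\downarrow0$.

Call $r$ a *record* if $g(r')\le2g(r)$ for all $r'\ge r$. Nearly maximising $g$ on $[\varepsilon,\infty)$ and letting $\varepsilon\downarrow0$ produces arbitrarily small records. At a record,

$$
\nu_{y,r}(B_1(0))=1,\qquad\nu_{y,r}(B_R(0))\le2R^{n+1}\quad(R\ge1).
$$

So every sequence of records tending to zero has a subsequence along which $\nu_{y,r}$ converges to a tangent measure of polynomial growth.

Under the additional hypothesis, it follows that $\nu_{y,r}\to\lambda_V$ as $r\to0$ through records. For every sufficiently small record $r$, the ratio $g(tr)/g(r)$ is then within a factor $1.1$ of $t^{\dim V-n-1}$, for all $t\in[\frac12,1]$. This makes $r/2$ a record too.

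Hence, for some $r_0$, all the radii $2^{-i}r_0$ are records. Convergence along this sequence and the homogeneity of $\lambda_V$ give convergence as $r\downarrow0$. ∎

**Lemma B.3.** *Suppose $\nu'\le\nu$ has a density with respect to the volume measure of a $C^1$ submanifold $S\subset\mathbb R^n$. Then $\nu$ is flat with tangent $T_yS$ at $\nu'$-almost every $y$.*

*Proof.* The measure $\nu'$ is flat with tangent $T_yS$ at every Lebesgue point of its density where that density is positive. Write $\nu'=g\nu$. Almost every $y$ with respect to $\nu'$ is also a $\nu$-Lebesgue point of $g$ with $g(y)>0$. At such points, for each $R>0$,

$$
|\nu'-g(y)\nu|(B_{Rr}(y))=o\big(\nu(B_{Rr}(y))\big)=o\big(\nu'(B_{Rr}(y))\big)=o\big(\nu'(B_r(y))\big).
$$

Thus $\nu_{y,r}$ and $\nu'_{y,r}$ have the same limit. ∎
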